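# Locally Covert Learning Against Large Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is $t$-out-of-$k$ covert if it spreads its membership queries over $k$ servers so that any $t$ of them see only what they could simulate from uniformly random examples. Holmgren and Jawale (ITC 2023) showed how to covertly find all Fourier coefficients of magnitude at least $\tau$ at cost $(1/\tau)^{\Theta(t)}$. Applications need $\tau$ to be inverse polynomial, so their algorithm is efficient only for constant $t$.

We remove the exponential dependence on $t$, unconditionally, by using many more than $t$ servers. For inverse-polynomial $\tau$ we obtain:

- perfect covertness against polynomially many colluders, with quasi-polynomial time and quasi-polynomially many servers;
- perfect covertness against any polylogarithmic number of colluders, with polynomial time and polynomially many servers, given a public advice string that can be sampled at random;
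- statistical covertness, with negligible error and in polynomial time, against any fixed coalition containing at most a $\tau^{C}$ fraction of the servers, for an absolute constant $C$.

The same guarantees follow for learning Fourier-sparse functions and DNF formulas under the uniform distribution.

Our main technical results are lower bounds on the dual distance of BCH codes whose relative distance is close to $1/2$, before and after puncturing.

## 1 Introduction

Covert learning originates in work of Ishai, Kushilevitz, Ostrovsky, and Sahai [IKOS19], and was given a simulation-based definition by Canetti and Karchmer [CK21]. In a typical scenario, a client studies a function $f$ by having outside laboratories run experiments of its choice. The client wants the benefit of choosing the experiments, while the laboratories should learn no more than random experiments would have told them. Holmgren and Jawale [HJ23] showed that this is possible without computational assumptions if the laboratories do not all collude. They called this *local* covertness.

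The central task in this area is *Goldreich-Levin learning* [GL89]: list all parities that have correlation at least $\tau$ with $f$. The algorithm of [HJ23] resists $t$ colluding servers at cost $(1/\tau)^{\Theta(t)}$. Learning a decision tree, a DNF, or a Fourier-sparse function of polynomial size requires $\tau = 1/\mathsf{poly}(n)$, so every additional colluder raises the exponent of the running time.

> *Must each additional colluder cost the learner another factor of $1/\tau$?*

There is a reason to expect so. If every $t$ queries are independent, then any linear relation among the queries involves more than $t$ of them. When $f$ is a noisy parity, the corresponding relation among the answers has bias less than $\tau^t$. Security estimates for variants of learning parity with noise (LPN) often assume that nothing does much better than such linear tests (see e.g. [CRR21]). Algebraic decoders can do better, but the familiar examples need noise bounded away from $1/2$.

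**Previous Covert Learning Algorithms** Two earlier results are closest to ours.

1. Holmgren and Jawale [HJ23], extending a two-server algorithm for juntas in [IKOS19], give a perfectly $t$-out-of-$(t+1)$ covert Goldreich-Levin algorithm with running time $\mathsf{poly}(n,\tau^{-t})$. With $k \gg t$ servers, one can instead run it on $d$ randomly chosen servers. This costs $\tau^{-O(d)}$ and has statistical error $(t/k)^d$. When $\tau$ and $t/k$ are inverse polynomial, that error cannot be made negligible in polynomial time.

2. Canetti and Karchmer [CK21] work with a single server. Their result is computational, assumes sub-exponential hardness of LPN, and covers only parities of $O(\log n)$ variables.

### 1.1 Our Contributions

The answer to the question is no. Theorem 7.1 gives three non-adaptive Goldreich-Levin algorithms. Each finds heavy parities of every degree and is covert against unbounded adversaries.

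| Covertness | Servers $k$ | Running time |
|---|---|---|
| perfect [HJ23] | $t+1$ | $\mathsf{poly}(n,\tau^{-t})$ |
| perfect | $(1/\tau)^{O(\log t\log\log t)}$ | $\mathsf{poly}(n,k)$ |
| perfect, with public advice | $(2^{t^{1/c}}/\tau)^{O_c(1)}$, for any constant $c$ | $\mathsf{poly}(n,k)$ |
| error $\lambda^{-\log^{1/3}\lambda}$ | $t\cdot(1/\tau)^{O(1)}$ | $\mathsf{poly}(n,k,\lambda)$ |

In particular, polynomial-size DNFs and Fourier-sparse functions can be learned under the uniform distribution in polynomial time, with negligible leakage to polynomially many colluders (Appendix A).

Unlike [HJ23], we need $k$ to be much larger than $t$. Appendix C shows that a polynomial gap is necessary for non-adaptive algorithms with uniform-looking queries, unless LPN with preprocessing is easy. Our exponents are large and we have not optimized them. We do not obtain *perfect* covertness against polynomially many colluders in *polynomial* time, and that question remains open.

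**Techniques.** Take the rows of a generator matrix of a binary code, and query their images under a random linear map. The queries are $t$-wise independent if the code has dual distance greater than $t$, and a heavy Fourier coefficient makes the answers correlate with a codeword. (For the Hadamard code, these are the pairwise independent queries in Rackoff's proof of the Goldreich-Levin theorem.) We therefore need a code that has large dual distance and can be decoded from correlation $\tau$.

We use BCH codes of relative distance close to $1/2$. It is known that algebraic list decoding handles these codes [GS99, KV03, Wu08]. However, the bounds on their dual distance that we know of, such as those in [GDL22], are constant in this range. We prove two stronger bounds by studying how dimension grows under coordinatewise products of subspaces.

The first bound uses a linear version of Plünnecke's inequality. The second uses an analogue of the inequality $|A+2\cdot A|\ge 3|A|-2$ for sets of integers (see [Buk08]), with squaring in the role of doubling. It shows that short dual codewords are rare enough to be removed by puncturing, while the decoder still works.

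**Bounded Independence Plus Noise.** For every $c$, our codes give a $\log^c N$-wise independent distribution on $N$ bits that polynomial-size circuits distinguish from uniform, even after each bit is rerandomized with probability $1-N^{-\Omega_c(1)}$. Decodable codes of large dual distance were used by Holmgren and Wein [HW21] to refute a version of the low-degree conjecture. Later counterexamples [BHJK25, Mao26] have a symmetry that ours lacks, and Kopparty [Kop26] decodes dual BCH codes. All of these results concern noise bounded away from $1/2$.

## 2 Locally Covert Learning

We use the model of [HJ23]. An algorithm has $k$ oracles, all implementing the same function $f:\mathbb F_2^n\to[-1,1]$. The oracle $\mathsf{Ex}(f)$ returns $(x,f(x))$ for a fresh uniform $x$.

**Definition 2.1** (The Adversarial View). *For a $k$-oracle algorithm $\mathcal L$ and $S\subseteq[k]$, the random variable $\mathsf{View}^f_S(\mathcal L)$ lists, for each $i\in S$, the queries made to the $i^{th}$ oracle and their answers.*

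**Definition 2.2** (Local Covertness). *$\mathcal L$ is* $t$-out-of-$k$ covert with error $\eta$ *if there is a polynomial-time simulator such that, for every $f$ and every $S$ with $|S|\le t$, the statistical distance between $\mathsf{View}^f_S(\mathcal L)$ and $\mathsf{Sim}^{\mathsf{Ex}(f)}(S)$ is at most $\eta$. It is* perfectly *covert if $\eta=0$.*

Covertness is always modulo the numerical parameters and any advice, which the simulator also receives. The coalition $S$ is fixed before the learner tosses its coins.

An algorithm performs *Goldreich-Levin learning* with threshold $\tau$ and confidence $\delta$ if, except with probability $\delta$, its output list contains every $\gamma$ with $|\hat f(\gamma)|\ge\tau$.

## 3 Fourier Analysis and Coding Preliminaries

Logarithms are binary. We write $\gamma(x)=(-1)^{\gamma\cdot x}$ and $\hat f(\gamma)=\mathbb E_x[f(x)\gamma(x)]$. The following facts are standard [O'D14].

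The $d$-fold convolution $f^{*d}(x)$ is the expectation of $f(x_1)\cdots f(x_d)$ over uniform tuples with sum $x$. Its Fourier coefficients are $\hat f(\gamma)^d$.

Let $V_j\subseteq\mathbb F_2^n$ be the span of the first $j$ unit vectors. For $\alpha\in\mathbb F_2^j$, define

$$f_\alpha(z)=\mathop{\mathbb E}_{v\leftarrow V_j}\big[f(z+v)(-1)^{\alpha\cdot v}\big]=\sum_{\gamma\text{ with prefix }\alpha}\hat f(\gamma)\gamma(z).$$

The *weight* of $\alpha$ is $w_\alpha=\mathbb E_z[f_\alpha(z)^2]$. By Parseval's theorem, $\sum_{\alpha\in\mathbb F_2^j} w_\alpha\le1$.

A binary linear code of length $N$ and dimension $K$ has the form $\{(r_i\cdot u)_{i\in[N]}:u\in\mathbb F_2^K\}$. Its dual distance exceeds $t$ exactly when every $t$ of the *rows* $r_i$ are linearly independent. The *correlation* of $y\in\{-1,1\}^N$ with a codeword $c$ is $\frac1N\sum_i y_i(-1)^{c_i}$.

**Definition 3.1.** *A* $(t,\rho)$-code *is a binary linear code of length $N$ that:*

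- *contains the all-ones word and has dimension at most $\rho^2N/100$;*
- *has dual distance greater than $t$; and*
- *comes with a $\mathsf{poly}(N)$-time algorithm deciding whether a given $y$ has correlation at least $\rho$ with some codeword.*

**Theorem 3.2.** *Let $t\ge4$ and $0<\rho\le1/4$. There is a $(t,\rho)$-code of length at most $N_0$ for each of the following:*

1. $N_0=(1/\rho)^{O(\log t\log\log t)}$;
2. $N_0=(2^{t^{1/c}}/\rho)^{O_c(1)}$, *for any fixed integer $c\ge1$;*
3. $N_0=(2^{t^3}/\rho)^{O(1)}$.

*Each code is constructed in time $\mathsf{poly}(N_0)$. The first and third constructions are deterministic. The second is randomized and fails with probability at most $1/N_0$.*

We prove this in Sections 4 and 5, leaving the last step of part 3 to Appendix B.

## 4 Decoding BCH Codes from Weak Correlation

Let $g$ be a positive multiple of $32$, let $m>g$, and let $\mathbb F$ be the field of order $q=2^m$. Call an exponent $0\le e<q$ *spaced* if any two ones in its $m$-bit expansion are at cyclic distance greater than $g$.

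Let $\mathcal C$ be the binary code, with coordinates indexed by $x\in\mathbb F$, that is spanned by the functions $\mathrm{Tr}(ax^e)$ for $a\in\mathbb F$ and spaced $e$. Taking $e=0$ shows that it contains the all-ones word.

Squaring the function $x^e$ rotates the bits of $e$, and so preserves spacing. Every codeword is therefore the value table of a polynomial with spaced exponents. Such a polynomial has degree at most

$$D=(1+2^{-g})\,q/2 .$$

Thus $\mathcal C$ is a subcode of an extended BCH code of relative designed distance about $(1-2^{-g})/2$. This description is classical; see e.g. [PMP22].

Call a nonempty $W\subseteq\mathbb F$ *null* if $\sum_{x\in W}x^e=0$ for every spaced $e$. The null sets are exactly the supports of the nonzero words of $\mathcal C^\perp$.

The next proposition is an instance of Koetter-Vardy decoding [KV03]. We include the calculation.

**Proposition 4.1.** *Let $\rho\ge2^{-g/8}$. Suppose that $P\subseteq\mathbb F$ has size at least $2^{-g/4}q$ and contains no null set of size at most $t$. Then the restriction $\mathcal C|_P$ is a $(t,\rho)$-code.*

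*Proof.* The dual distance exceeds $t$ by hypothesis. The dimension is at most the number of spaced exponents. Their top $g+1$ bits contain at most one $1$, so this number is at most $(g+2)2^{-g-1}q\le\rho^2|P|/100$.

To decode $y\in\{-1,1\}^P$, extend it by zero to $\mathbb F$. Put $M=4\cdot2^{3g/4}$, $\Delta=4\cdot2^{3g/8}$, and $T=(M+4)q$. For $x\in\mathbb F$ and $\beta\in\{0,1\}$, let

$$\mu(x,\beta)=M+\Delta\,y(x)(-1)^\beta .$$

Find a nonzero $Q\in\mathbb F[X,Y]$ that uses only monomials $X^iY^j$ with $i+Dj<T$ and vanishes to order $\mu(x,\beta)$ at every $(x,\beta)$. The number of linear conditions is

$$\sum_{x,\beta}\binom{\mu(x,\beta)+1}{2}\le q(M^2+\Delta^2+M)=q(M^2+5M).$$

The number of unknowns is at least $T^2/2D=q(M+4)^2/(1+2^{-g})$. This is larger because $2^{-g}(M+5)<1$, so $Q$ exists.

Suppose that the codeword $c(X)$ has correlation at least $\rho$ with $y$ on $P$. The polynomial $Q(X,c(X))$ has degree less than $T$. Its number of zeros, with multiplicity, is at least

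$$\sum_x\mu(x,c(x))\ge qM+\Delta\rho|P|\ge T.$$

Hence $Q(X,c(X))=0$. All polynomials of degree at most $D$ with this property can be listed in time $\mathsf{poly}(q)$ [RR00]. We test each for membership in $\mathcal C$ and compute its correlation with $y$. Since $|P|\ge q^{3/4}$, the running time is $\mathsf{poly}(|P|)$. □

## 5 Bounding the Dual Distance

In this section, a *space on $W$* is a linear space of functions from $W\subseteq\mathbb F$ to the algebraic closure $\overline{\mathbb F}$. The product $AB$ is the span of all pointwise products $ab$ with $a\in A$ and $b\in B$. The support of a space is the union of the supports of its elements. Because $\overline{\mathbb F}$ is infinite, it is also the support of a single element.

Let $\phi$ denote pointwise squaring. It is a semilinear bijection, so it preserves dimensions and supports. It also commutes with products and restrictions.

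### 5.1 The Unpunctured Code

The following proof is Petridis's [Pet12], with dimension in place of cardinality. Linear versions of this kind appear in [Lec14].

**Lemma 5.1** (Plünnecke's Inequality). *For spaces $A\ne0$ and $Z$, there is a nonzero $A'\subseteq A$ such that, for all $h\ge1$,*

$$\frac{\dim A'Z^h}{\dim A'}\le\left(\frac{\dim AZ}{\dim A}\right)^h .$$

*Proof.* Choose a nonzero $A'\subseteq A$ minimizing $\theta=\dim A'Z/\dim A'$. It suffices to show that $\dim BA'Z\le\theta\dim BA'$ for every space $B$, and then take $B$ to be successive powers of $Z$.

Let $b_1,b_2,\ldots$ be a basis of $B$. Put $B_i=\langle b_1,\ldots,b_i\rangle$ and $X_i=\{a\in A':b_ia\in B_{i-1}A'\}$. Then

$$\dim B_iA'-\dim B_{i-1}A'=\dim A'-\dim X_i .$$

Since $b_iX_iZ\subseteq B_{i-1}A'Z$, the minimality of $\theta$ gives

$$\dim B_iA'Z-\dim B_{i-1}A'Z\le\dim A'Z-\dim X_iZ\le\theta(\dim A'-\dim X_i).$$

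Sum over $i$. □

**Proposition 5.2.** *Let $L\ge2$ be an integer, $h=\min(g+1,L)$, and $s=\lfloor h\ln L\rfloor+1$. If $m\ge2s(L+g)$, then every null set has more than $2^L$ elements.*

*Proof.* Suppose that $W$ is null and $|W|\le2^L$. Let $Z$ be the span on $W$ of the functions $x^e$ with $e<2^L$ spaced, and let $Z_i=\phi^{i(L+g)}Z$. The product $Z_0\cdots Z_{2s-1}$ is spanned by monomials with spaced exponents, so each of its elements sums to zero over $W$.

Every $e<2^L$ is a sum of $h$ spaced exponents: split its bits by position modulo $g+1$, or take them one at a time. By interpolation, $Z^h$ contains all functions on $W$. The same then holds for each $Z_i^h$.

For a nonzero space $A$, define

$$\kappa(A)=\min_{0\ne A'\subseteq A}\frac{|\mathrm{supp}\,A'|}{\dim A'} .$$

We claim that $\kappa(AZ_i)\le\kappa(A)^{1-1/h}$. Let $A_1$ attain the minimum, and apply Lemma 5.1 to $A_1$ and $Z_i$. The resulting $A'$ has $\dim A'Z_i^h=|\mathrm{supp}\,A'|\ge\kappa(A)\dim A'$. Therefore $\dim A_1Z_i\ge\kappa(A)^{1/h}\dim A_1$. The support of $A_1Z_i$ lies in that of $A_1$, which proves the claim.

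Starting from $\kappa(\langle1\rangle)=|W|$, we get

$$\log\kappa(Z_0\cdots Z_{s-1})\le L(1-1/h)^s<1 .$$

So some $A'\subseteq Z_0\cdots Z_{s-1}$ has dimension greater than half the size of its support. The space $\phi^{s(L+g)}A'\subseteq Z_s\cdots Z_{2s-1}$ has the same dimension and support, and it is orthogonal to $A'$. This is impossible. □

*Proof of Theorem 3.2, part 1.* Take $g=32\lceil\log(1/\rho)\rceil$, $L=\lceil\log t\rceil$, and $m=2s(L+g)$. Since $h(L+g)\le2(g+1)L$, we have $m=O(gL\log L)$. Apply Propositions 4.1 and 5.2 with $P=\mathbb F$. □

This is tight for $\mathcal C$ up to the factor $\log L$. Its codewords have degree at most $m/(g+1)$ as polynomials over $\mathbb F_2$, so every affine subspace of larger dimension is null. To obtain unbounded dual distance with $m=O(g)$, we must puncture.

### 5.2 Null Sets Have Small Rank

Given a space $A$ on $W$ and $X\subseteq W$, write $\mathrm{rk}(X)=\dim A|_X$. Call $X$ *independent* if $\mathrm{rk}(X)=|X|$. A *basis* of $X$ is a maximal independent subset. A *twist* of $A$ is a space $\phi^iA$. All twists have the same rank function.

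**Lemma 5.3** (Tripling). *Let $A$ be a space on $W$ that contains $1$ and for which every set of at most $200$ points is independent. Let $A',A'',A'''$ be twists of $A$, and put*

$$B=A\,(A'+\phi A').$$

*If every element of $BA''A'''$ sums to zero over $W$, then $\dim B\ge2.9\dim A$.*

*Proof.* Let $\epsilon=1/30$. We first prove the following claim.

> *If $Y$ is the support of an element of $B$, then there is an $a\in A'$ whose zero set $X$ within $Y$ satisfies*
>
> $$\dim(A+aA)|_Y\ \ge\ \mathrm{rk}(X)+\mathrm{rk}(Y\setminus X)\ \ge\ (2-\epsilon)\,\mathrm{rk}(Y).\tag{1}$$

Let $Y=\mathrm{supp}\,\nu$ with $\nu\in B$, and let $I$ be a basis of $Y$. Suppose that $\mathrm{rk}(Y\setminus I)<\mathrm{rk}(Y)$. Then some $a''\in A''$ vanishes on $Y\setminus I$ but not at some $x\in I$. Choose $a'''\in A'''$ that vanishes on $I\setminus\{x\}$ but not at $x$. The function $\nu a''a'''$ has support $\{x\}$, so it cannot sum to zero. Hence $Y\setminus I$ contains a second basis $J$ of $Y$.

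Choose $u_i\in A'$, for $i\in I$, with $u_i(i)=1$ and $u_i=0$ on the rest of $I$. For $x\in J$, the set $\{x\}\cup\{i:u_i(x)\ne0\}$ is dependent. So at least $200$ of the $u_i$ are nonzero at $x$.

Put each $i\in I$ in $I'$ independently with probability $1/40$. Let $a$ be an element of $\langle u_i:i\in I'\rangle$ whose support is that of the whole span. Then $a$ vanishes on $I\setminus I'$, and it vanishes at a given $x\in J$ with probability at most $(39/40)^{200}$. Since $1/40+(39/40)^{200}<\epsilon$, the second inequality in (1) holds in expectation, and hence for some $I'$.

The first inequality holds because $aA|_Y$ vanishes on $X$ and has dimension $\mathrm{rk}(Y\setminus X)$. This proves the claim.

Now let $d=\dim A$. Since $1\in B$, we may apply the claim to $W$. Let $a$ and $X$ be the result. By (1), $\mathrm{rk}(X)\ge(1-\epsilon)d$. Let $U$ consist of the elements of $A+aA$ that are supported in $X$. This is the kernel of multiplication by $a$ on $A+aA$.

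Because $a^2\in\phi A'$, the space $a(A+aA)$ lies in $B$. It vanishes on $X$, so

$$\dim B\ \ge\ \dim B|_X+\dim a(A+aA)\ \ge\ \dim B|_X+(2-\epsilon)d-\dim U.\tag{2}$$

Let $Y=\mathrm{supp}\,U\subseteq X$. As $a$ vanishes on $Y$, we have $U|_Y\subseteq A|_Y$, and so $\dim U\le\mathrm{rk}(Y)$. As $U\subseteq B$, the claim applies to $Y$ and gives $\dim B|_Y\ge(2-\epsilon)\mathrm{rk}(Y)$. The elements of $A|_X$ that vanish on $Y$ contribute a further $\mathrm{rk}(X)-\mathrm{rk}(Y)$ dimensions to $B|_X$. Therefore

$$\dim B|_X-\dim U\ \ge\ \mathrm{rk}(X)-\epsilon\,\mathrm{rk}(Y)\ \ge\ (1-2\epsilon)d .$$

Substituting in (2) gives $\dim B\ge(3-3\epsilon)d$. □

Each application of the lemma doubles the number of bit positions in use but nearly triples the dimension. We now exploit this gap. Fix an integer $h\ge200$, let $u$ be the least power of two that is at least $80h$, and set

$$m=5hu^2g,\qquad b=4m/g=20hu^2.\tag{3}$$

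For the rest of the paper, let

$$Z_i=\big\langle 1,\ x^{2^j}:2ig\le j<2ig+g\big\rangle,\qquad A_0=Z_0Z_1\cdots Z_{h-1},$$

and write $\mathrm{rk}_0(W)=\dim A_0|_W$.

**Proposition 5.4.** *Under (3), every null set $W$ satisfies $|W|\ge4b\cdot\mathrm{rk}_0(W)$.*

*Proof.* Put $\ell_0=2hg$ and $\ell_{i+1}=2\ell_i+1$. On $W$, define

$$A_{i+1}=A_i\,\big(\phi^{\ell_i}A_i+\phi^{\ell_i+1}A_i\big).$$

By induction, $A_i$ is spanned by monomials whose exponents have their ones more than $g$ apart and in positions below $\ell_i-g$.

Any $200$ points are independent for $A_0$, and hence for $A_i\supseteq A_0$. Indeed, one of them can be isolated by a product of factors $(x-y)^{2^{2jg}}\in Z_j$, using a different $j$ for each other point $y$.

Let $i<2\log u$. Then $\ell_{i+1}+2\ell_i<2u^2(2hg+1)\le m$. It follows that

$$A_{i+1}\cdot\phi^{\ell_{i+1}}A_i\cdot\phi^{\ell_{i+1}+\ell_i}A_i$$

is spanned by monomials with spaced exponents. Lemma 5.3 therefore gives $\dim A_{i+1}\ge2.9\dim A_i$. Since $2.9^2>8$,

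$$|W|\ge\dim A_{2\log u}\ge u^3\,\mathrm{rk}_0(W)\ge4b\,\mathrm{rk}_0(W).\qquad\square$$

### 5.3 Puncturing

To turn small rank into a short description, we need to know that sets of small rank are not too large.

**Lemma 5.5.** *If $\binom{g/32}{h}>t^2$, then every $Y\subseteq\mathbb F$ with $\mathrm{rk}_0(Y)\le t$ has fewer than $2^{g/16}$ elements.*

*Proof.* Let $L=g/32$, so that $t\le2^L$, and suppose that $|Y|\ge2^{2L}$. As long as some nonzero element of $A_0|_Y$ has support smaller than $2^L$, delete that support from $Y$. Each deletion lowers the rank, so there are at most $t$ deletions and $Y$ remains nonempty. We work on the remaining set.

With $y=x^{2^{2ig}}$, the space $Z_i^h$ contains $y^e$ for every $e<2^L$ of binary weight $h$. These functions are linearly independent on any $2^L$ points. So every nonzero $A'\subseteq A_0|_Y$ satisfies

$$\frac{\dim A'Z_i^h}{\dim A'}\ge\frac1t\binom Lh>t .$$

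By Lemma 5.1, multiplying $Z_0\cdots Z_{i-1}\subseteq A_0$ by $Z_i$ increases its dimension by a factor greater than $t^{1/h}$. Starting from $\langle1\rangle$ and taking $h$ steps gives $\mathrm{rk}_0(Y)>t$, a contradiction. □

*Proof of Theorem 3.2, part 2.* Let $h=\max(200,2c+1)$. Choose a multiple $g=O_c(t^{1/c}+\log(1/\rho))$ of $32$ such that $2^{-g/8}\le\rho$ and $\binom{g/32}{h}>t^2$. Choose $m$ by (3), and let $N_0=q$.

We count the null sets of size $w\le t$. By Proposition 5.4, there are none unless $w\ge4b$, and each has a basis of at most $w/4b$ points. Allowing repetitions, there are at most $q^{w/4b}=2^{gw/16}$ choices for this basis.

The null set lies among the points whose addition does not increase the rank of the basis. Together these points have rank at most $t$, so by Lemma 5.5 there are fewer than $2^{g/16}$ of them. Hence there are at most $2^{gw/8}$ null sets of size $w$.

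Color $\mathbb F$ uniformly at random with $2^{g/4}$ colors, and let $P$ be a largest color class. The probability that some null set of size at most $t$ is monochromatic is at most

$$\sum_{w\ge4b}2^{gw/8}\,2^{-g(w-1)/4}\le2^{g/4+1}q^{-2}\le1/q .$$

Otherwise Proposition 4.1 applies. □

## 6 Covertly Detecting Fourier Weight on Affine Spaces

A *sign oracle* for $f$ answers a query $x$ with an independent random sign of mean $f(x)$. It can be implemented by randomly rounding $f(x)$. The following test takes the place of the weight estimator in [HJ23, Proposition 4.1].

**Proposition 6.1.** *There is an algorithm that takes as input:*

- *a $(t,\rho)$-code of length $N$, with $t\ge2$;*
- *an index $j\in[n]$; and*
- *a sign oracle for $f:\mathbb F_2^n\to[-1,1]$,*

*and makes a batch of $N$ non-adaptive queries, any $t$ of which are independent and uniform. From the answers it can test any $\alpha\in\mathbb F_2^j$ in time $\mathsf{poly}(n,N)$, with the following guarantees.*

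1. *If $\alpha$ is a prefix of some $\gamma$ with $|\hat f(\gamma)|\ge2\rho$, it accepts with probability at least $0.99$.*
2. *If $w_\alpha\le\rho^2/400$, it accepts with probability at most $0.11$.*

*Proof.* Let $r_1,\ldots,r_N\in\mathbb F_2^K$ be the rows of the code. Sample a uniform linear map $R:\mathbb F_2^K\to\mathbb F_2^n$ and independent $v_i\leftarrow V_j$. Put $z_i=Rr_i$, query $x_i=z_i+v_i$, and call the answer $s_i$. Any $t$ rows are linearly independent, so any $t$ queries are independent and uniform.

To test $\alpha$, let $y_i=s_i(-1)^{\alpha\cdot v_i}$. Accept if $y$ has correlation at least $\rho$ with some codeword.

For the first guarantee, note that $(\gamma\cdot z_i)_i$ is a codeword, and so is its complement. Its correlation with $y$ is the average of the signs $s_i\gamma(x_i)$. These are pairwise independent with mean $\hat f(\gamma)$. By Chebyshev's inequality, the test rejects with probability at most $1/(\rho^2N)\le0.01$.

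For the second guarantee, each $z_i$ is uniform, so $\mathbb E|f_\alpha(z_i)|\le\sqrt{w_\alpha}\le\rho/20$. By Markov's inequality, $\frac1N\sum_i|f_\alpha(z_i)|<\rho/2$ except with probability $0.1$. Fix an $R$ for which this holds. The $y_i$ are then independent with means $f_\alpha(z_i)$. Hoeffding's inequality and a union bound over codewords bound the acceptance probability by $2^K\exp(-\rho^2N/8)<0.01$. □

We combine this test with the usual search over prefixes [GL89, KM93].

**Corollary 6.2.** *Given a $(t,\rho)$-code of length $N$ with $t\ge2$, Goldreich-Levin learning with threshold $2\rho$ can be performed from a sign oracle in time $\mathsf{poly}(n,N,\log\frac1\delta)$. The queries form a fixed number of independent batches as in Proposition 6.1.*

*Proof.* For each $j\in[n]$, make $O(\log(nN/\delta))$ batches. Start with the empty prefix. At level $j$, test both extensions of every surviving prefix on all batches for that level, and keep those accepted by a majority. If more than $400/\rho^2$ survive, stop and output the empty list.

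The prefixes tested at level $j$ are independent of that level's batches, and at most $800n/\rho^2\le8nN$ prefixes are tested in all. By Chernoff and union bounds, the following holds except with probability $\delta$. Every prefix of a coefficient of magnitude at least $2\rho$ survives, and every survivor has weight greater than $\rho^2/400$. In that event Parseval's theorem prevents an early stop, and we output the survivors at level $n$. □

## 7 The Goldreich-Levin Theorem

**Theorem 7.1** (Goldreich-Levin Against Large Coalitions). *There are non-adaptive algorithms that take as input:*

- *a dimension $n$ and a coalition size $t\ge4$;*
- *a threshold $0<\tau\le1/2$ and a confidence parameter $\delta>0$; and*
- *$k$ oracles for a function $f:\mathbb F_2^n\to[-1,1]$,*

*and perform Goldreich-Levin learning with the following guarantees.*

1. *For some $k_0=(1/\tau)^{O(\log t\log\log t)}$ and every $k\ge k_0$, the first algorithm runs in time $\mathsf{poly}(n,k_0,\log\frac1\delta)$ and is perfectly $t$-out-of-$k$ covert.*

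2. *For each fixed integer $c\ge1$, the second algorithm has the same guarantees with $k_0=(2^{t^{1/c}}/\tau)^{O_c(1)}$. It uses public advice that depends only on $(c,t,\tau)$. The advice can be sampled in time $\mathsf{poly}(k_0)$ with failure probability at most $1/k_0$.*

3. *For an absolute constant $C$, every $k\ge t/\tau^C$, and every security parameter $\lambda\ge2$, the third algorithm runs in time $\mathsf{poly}(n,k,\lambda,\log\frac1\delta)$ and is $t$-out-of-$k$ covert with error $\lambda^{-\log^{1/3}\lambda}$.*

*Proof.* For parts 1 and 2, take the corresponding code from Theorem 3.2 with $\rho=\tau/2$, and let $k_0=N_0$. In part 2 the advice is the set $P$. Run Corollary 6.2, sending the $i^{th}$ query of every batch to the $i^{th}$ oracle. Any $t$ oracles together receive independent uniform queries, so random examples simulate their view exactly.

For part 3, we implement each coordinate of the code by a random committee, which uses additive sharing as in [HJ23]. Let $d\ge1$ be least such that $\sigma=\tau^d\le1/\lambda$. Then $1/\sigma\le\lambda/\tau$. Let $t'=\max(4,\lfloor\log^{1/3}\lambda\rfloor)$. Part 3 of Theorem 3.2 gives a $(t',\sigma/2)$-code of length $N\le\sigma^{-C_0}$, for an absolute constant $C_0$. Put $C=C_0+1$.

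For each $i\in[N]$, choose a committee of $d$ oracles, uniformly and independently. The same committees serve all batches. To answer the $i^{th}$ query $x$ of a batch, split $x$ into $d$ uniform shares with sum $x$ and send one share to each member of committee $i$. Then randomly round the product of the answers.

This is a sign oracle for $f^{*d}$. Every $\gamma$ with $|\hat f(\gamma)|\ge\tau$ has a coefficient of magnitude at least $\sigma$ in $f^{*d}$. Corollary 6.2 therefore gives correctness and the running time.

Fix a coalition $S$ of size at most $t$. Call $i$ *exposed* if its whole committee lies in $S$. These events are independent, and each has probability at most $(t/k)^d\le\sigma^C$. The probability that more than $t'$ indices are exposed is at most

$$(N\sigma^C)^{t'+1}\le\sigma^{t'+1}\le\lambda^{-\log^{1/3}\lambda}.$$

Condition on committees for which at most $t'$ indices are exposed. The queries at exposed indices are independent and uniform, and hence so are all their shares. At every other index the coalition misses a share, so the shares it sees are independent and uniform whatever the queries are. The simulator samples the committees itself and supplies a fresh random example for each share sent to $S$. □

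## A Learning from Heavy Fourier Coefficients

**Corollary A.1.** *Under the uniform distribution and with accuracy $\epsilon$, one can agnostically learn functions with $s$ nonzero Fourier coefficients (in squared loss), and one can learn $s$-term DNF formulas. Both tasks can be performed with each of the three guarantees of Theorem 7.1, where $\tau=1/\mathsf{poly}(s/\epsilon)$. The running time and the statistical error grow by a factor of $\mathsf{poly}(n,s,1/\epsilon,\log\frac1\delta)$.*

*Proof.* We use the algorithm of Kushilevitz and Mansour [KM93] (see also [HJ23, Appendix A]) and Jackson's algorithm [Jac97]. Both run in polynomial time and access $f$ in only two ways. They draw uniform examples, and they call a Goldreich-Levin algorithm with threshold $1/\mathsf{poly}(s/\epsilon)$. These calls are made on functions $x\mapsto\psi(x,f(x))\in[-1,1]$, where $\psi$ is efficiently computable and may depend on earlier results.

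Pad the numbers of examples and calls to fixed public bounds. Obtain the examples by uniform queries to the first oracle. Implement each call by Theorem 7.1, with the learner applying $\psi$ to the answers itself. The queries of different calls are independent and do not depend on $\psi$, so the simulation errors add. □

## B Deterministic Puncturing

We construct a subspace-evasive set (compare [DL12]) as a level set of a polynomial. The polynomial is found by avoiding low-degree hypersurfaces, in the manner of Heintz and Schnorr [HS80].

*Proof of Theorem 3.2, part 3.* Use (3) with $h=200$, so that $b$ is an absolute constant. Let $g$ be a multiple of $32$ with $g=\Theta(t^3+\log(1/\rho))$, where the constant is sufficiently large. Let $\mathbb K$ be the subfield of order $2^{g/4}$. Identify $\mathbb F$ with $\mathbb K^b$, and let $\pi:\mathbb F\to\mathbb K$ be the first coordinate.

We will find $p\in\mathbb F[X]$ of degree less than $t$ such that $\pi\circ p$ is not constant on any null set of size at most $t$. A largest level set of $\pi\circ p$ then satisfies Proposition 4.1.

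Let $W$ be null, with $w=|W|\le t\le g$, and let $\ell$ be the dimension of its $\mathbb F_2$-span. By the Moore determinant, $x,x^2,\ldots,x^{2^{\ell-1}}$ are linearly independent on $W$. Thus $\mathrm{rk}_0(W)\ge\max(\ell,1)$, and Proposition 5.4 gives $w\ge b\ell+2$.

Call a binary $w\times\ell$ matrix $H$ a *pattern* if $b\ell+2\le w\le t$. Say that $p$ is *bad* for $H$ if, for some $z\in\mathbb F^\ell$, the entries $x_1,\ldots,x_w$ of $Hz$ are distinct and the values $\pi(p(x_i))$ are all equal. It suffices to find a $p$ that is bad for none of the $2^{O(t^2)}$ patterns.

View $p$ as a vector in $\mathbb K^r$, where $r=bt$. A bad $p$ can be written as

$$p=\sum_ip(x_i)\prod_{j\ne i}\frac{X-x_j}{x_i-x_j}+p_1\prod_i(X-x_i),\qquad\deg p_1<t-w .$$

It is determined by $z$, the values $p(x_i)$, and $p_1$. The number of parameters over $\mathbb K$ is

$$b\ell+\big(w(b-1)+1\big)+b(t-w)\le r-1 .$$

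Let $\nu$ be the norm from $\mathbb F$ to $\mathbb K$ of $\prod_{i<j}(x_i-x_j)$, which is nonzero for distinct $x_i$. By Cramer's rule, the coordinates of $p$ are $\psi_1/\nu,\ldots,\psi_r/\nu$, where $\nu$ and the $\psi_i$ are polynomials of degree at most $d_0=O(t^2)$ in these parameters.

We look for a nonzero polynomial $\Phi_H$ in $r$ variables, of individual degree less than $d_1=(2rd_0)^r$, such that

$$\nu^{rd_1}\,\Phi_H(\psi_1/\nu,\ldots,\psi_r/\nu)=0$$

identically. This imposes at most $(2rd_0d_1)^{r-1}$ linear conditions on $d_1^r$ unknowns. So $\Phi_H$ exists, and it can be computed with $2^{O(t^2\log t)}$ field operations. It vanishes at every $p$ that is bad for $H$.

The product of all the $\Phi_H$ is nonzero and has individual degree $2^{O(t^2)}$. It is therefore nonzero somewhere on $\Gamma^r$, for a set $\Gamma\subseteq\mathbb K$ of size $2^{O(t^2)}$. Exhaustive search finds such a point in time $2^{O(t^3)}\mathsf{poly}(g)\le\mathsf{poly}(q)$. Finally, $N_0=q=2^{O(g)}$. □

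## C The Number of Servers

In *LPN with preprocessing*, the solver receives polynomial-length advice that may depend on the sample points but not on their labels. The algorithm of [BCLV25] for this problem handles noise rate $O(\log^2n/n)$, far below a constant.

**Proposition C.1.** *Let $t\ge2$, $\tau\le1/4$, and $k,1/\tau\le\mathsf{poly}(n)$, and suppose that $(4e\tau k/t)^t$ is negligible. Suppose that a polynomial-time non-adaptive algorithm performs Goldreich-Levin learning with threshold $\tau$ and confidence $1/3$. Assume that it makes a fixed number of queries to each of $k$ oracles, and that the queries to any $t$ oracles are negligibly close to independent and uniform. Then LPN with preprocessing at noise rate $1/4$ can be solved in polynomial time with probability $2/3-o(1)$.*

*Proof.* Let $x_1,\ldots,x_Q$ be the queries, and let $I\subseteq[Q]$ contain each index independently with probability $p=4\tau$. Write $\Delta(I)=n|I|-H(x_I)$ for the entropy deficiency.

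Let $O$ index the queries to one oracle, and let $J$ be disjoint from $O$. The chain rule gives $\mathbb E\,H(x_{I\cap O}\mid x_J)\ge p\,H(x_O\mid x_J)$. So $\mathbb E\,\Delta(I)$ can only increase if we instead include all of $O$ with probability $p$ and none of it otherwise. Doing this for each oracle in turn, and using continuity of entropy, gives

$$\mathbb E\,\Delta(I)\le\mathsf{negl}(n)+Qn\binom ktp^t=\mathsf{negl}(n).$$

By Pinsker's inequality, $x_I$ is negligibly close to uniform given $I$.

Given $Q$ LPN samples with secret $\gamma$, the advice consists of $I$ and the learner's coins. The coins are sampled conditioned on $x_I$ equaling the corresponding sample points. Answer the queries in $I$ with the LPN labels, and answer the others with random signs.

The queries are distinct except with negligible probability. The execution is therefore negligibly close to one in which $f$ is $\gamma$ times independent signs of mean $2\tau$. Such an $f$ has $\hat f(\gamma)\ge\tau$ with overwhelming probability. So the learner lists $\gamma$ with probability $2/3-o(1)$, and fresh samples identify it. □

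For example, if $\tau=n^{-\Omega(1)}$ and $t\to\infty$, the proposition applies whenever $k\le t/\sqrt\tau$.
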